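# Synchronization Is Volume-Optimal for Decomposing Sampled Eventually Tasks with Small Truth Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an eventually task of Signal Temporal Logic (STL) that must be replaced by separate tasks on $m\ge2$ communication edges. The communication consistent decomposition of Marchesini et al. imposes all edge tasks at one instant fixed in advance, discarding the rest of the time window. We ask whether any other choice of edge tasks retains more signals. For tasks evaluated on finitely many samples, with signals weighted by a product measure over edges and samples, we prove that none does under one condition: when all edges but one are fixed, the predicate holds on at most half of the range of the remaining edge. The predicate and the edge tasks are otherwise arbitrary measurable sets, and the constant one half is sharp for two edges. Consider in particular a pairwise task whose convex truth set $\mathcal B\subset\mathbb R^n$ is within reach of the path and has at most half the volume of the convex communication range $\mathcal D$. The largest fraction of in-range signals that can be retained is then exactly $(\operatorname{vol}\mathcal B/(m^n\operatorname{vol}\mathcal D))^m$, for every number of samples. The general result extends a recent inequality of Wu and Feng for cross-intersecting families to all relations satisfying the condition above.

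## I. Introduction

Signal Temporal Logic (STL) [2] is widely used to specify missions for multi-agent systems, and task decomposition is one way to make such missions executable with local information [3]–[5]. Marchesini, Liu, Lindemann and Dimarogonas [1] treat tasks on the relative state of two agents that cannot communicate. They introduce one task for each edge of a communication path, with truth sets that are scaled copies of the original polytope. For an eventually task $F_{[a,b]}\mu$, all edge tasks are imposed at a single instant $\bar t\in[a,b]$. We call such a decomposition *synchronized*.

Synchronization looks wasteful. The original task becomes easier as its window grows, while the decomposed task gains nothing. Logic does not force this choice either. One edge may reach its set at any time while the others hold theirs throughout, or two edges may each occupy their sets during a majority of the window. We therefore ask which decomposition retains the largest volume of signals when *every* property of a single edge signal is allowed as an edge task. We work with sampled signals and, as in the decomposition step of [1], we disregard the agents' dynamics.

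Previous STL decompositions optimize within a prescribed family, namely boxes in [3], [4] and similar polytopes in [1]. Volume is already the criterion in [4]. These works give no upper bound over all decompositions.

The closest results come from extremal set theory. When the truth set is itself a Cartesian product over the edges, our question concerns cross-intersecting families under biased measures. For two families with coordinate-dependent biases, Suda, Tanaka and Tokushige [6] proved that a single coordinate is optimal if all biases are at most $1/3$. Wu and Feng [7] recently reached the conjectured value $1/2$. Chang, Liu and Liu [8] treat $m$ families with biases up to $(m-1)/m$ that do not depend on the coordinate. The equality relation on two factors is treated in [9], and a single-set analogue for graph powers in [10]. The truth set $\{e_1+\dots+e_m\in\mathcal B\}$ arising in [1] is not covered by these results. Nor can one reduce to two edges by merging the others, since merging enlarges the class of admissible tasks and weakens the bound.

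Our contributions, all for sampled signals under a product measure, are the following.

i) If every one-edge section of the truth set has measure at most $\theta\le1/2$, no decomposition retains more than the synchronized ones, for any $m\ge2$ and any number of samples. For $m=2$ this can fail for every $\theta>1/2$.

ii) If $\theta<1/2$ and the optimum is positive, every optimal decomposition is synchronized.

iii) For one pairwise task with a convex truth set that is within reach and has less than half the volume of the communication range, we determine all optimal decompositions. They are those of [1] with equal scale factors.

Sections II and III fix the setting and the problem. Section IV treats three or more edges, and Section V treats two edges. Section VI contains the main theorems, followed by a case study and conclusions in Sections VII and VIII.

## II. Notation and Preliminaries

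All sets and functions are measurable, and "a.e." means almost everywhere. The symbols $\operatorname{vol}$ and $\oplus$ denote Lebesgue measure and Minkowski sum. A convex body is a compact convex set with nonempty interior.

### A. Edge signals and truth sets

We consider $m\ge2$ edges of an acyclic communication graph, so that their relative states can be chosen independently. The time window contains $T$ samples. At sample $t$, the relative state $e_k(t)$ of edge $k$ lies in a Borel set $\Omega_{k,t}\subseteq\mathbb R^n$ with an atomless probability measure $P_{k,t}$. The main example is normalized volume on the communication range. Signals of edge $k$ carry the measure $P_k=\bigotimes_tP_{k,t}$, and joint signals carry $\bigotimes_kP_k$.

The predicate has truth set $\mathcal R_t\subseteq\prod_k\Omega_{k,t}$ at sample $t$. The *eventually task* is

$$\exists\,t\in\{1,\dots,T\}:\quad(e_1(t),\dots,e_m(t))\in\mathcal R_t.\tag{1}$$

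**Definition 1.** A *box* of $\mathcal R_t$ is a product $\mathcal E_1\times\dots\times\mathcal E_m$ of arbitrary sets $\mathcal E_k\subseteq\Omega_{k,t}$ that is contained in $\mathcal R_t$ up to a null set. We write $\kappa_t$ for the supremum of $\prod_kP_{k,t}(\mathcal E_k)$ over these boxes, and $\kappa=\max_t\kappa_t$.

**Assumption 1.** There is $\theta\le1/2$ such that, for all $t$ and $k$ and all values $x_l$, $l\ne k$,
$$P_{k,t}\{x_k:(x_1,\dots,x_m)\in\mathcal R_t\}\le\theta.$$

Fubini's theorem gives the following consequence.

**Fact 1.** Under Assumption 1, the set $\mathcal R_t$ has measure at most $\theta$, and so does every side $\mathcal E_k$ of a box of positive measure. In particular, $\kappa\le\theta^m$.

### B. Rearrangements and Minkowski sums

For a function $f$ with values in $[0,1]$ on an atomless probability space, let
$$f^*(u)=\sup\{v:P(f\ge v)\ge u\},\qquad0<u\le1.$$
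This decreasing rearrangement is left-continuous and satisfies $P(f\ge f^*(u))\ge u$. For each $u$ there is a set $L$ of measure $u$ with $\int_Lf\,dP=\int_0^uf^*$.

**Proposition 1** (Brunn–Minkowski, see [12])**.** For compact sets $E,F\subset\mathbb R^n$ of positive volume,
$$\operatorname{vol}(E\oplus F)^{1/n}\ge(\operatorname{vol}E)^{1/n}+(\operatorname{vol}F)^{1/n}.$$
Equality holds only if $E$ and $F$ are homothetic convex bodies.

## III. Problem Formulation

A *decomposition* is a tuple $(\mathcal A_1,\dots,\mathcal A_m)$, where $\mathcal A_k$ is a set of signals of edge $k$. In particular, $\mathcal A_k$ may be defined by any STL formula on the samples of that edge. The decomposition is *sound* if almost every signal in $\prod_k\mathcal A_k$ satisfies (1). Allowing a null set of exceptions only strengthens our upper bounds. Its *retention* is
$$J=\prod_{k=1}^ma_k,\qquad a_k=P_k(\mathcal A_k).$$

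A decomposition is *synchronized* if there are a sample $\bar t$ and a box $\prod_k\mathcal E_k$ of $\mathcal R_{\bar t}$ such that $\mathcal A_k=\{e_k(\bar t)\in\mathcal E_k\}$ up to null sets. Synchronized decompositions are sound, and their retentions have supremum $\kappa$.

**Problem 1.** Determine the supremum of $J$ over all sound decompositions, and the decompositions that attain it.

Without Assumption 1, the answer can exceed $\kappa$. The next two examples adapt standard constructions for intersecting families, cf. [7], [8].

**Example 1.** Let $m=T=2$, with the uniform measure on $[0,1]$ and $\mathcal R_t=[0,\varepsilon]\times[0,\theta]$, where $\varepsilon\le\theta$. Then $\kappa=\varepsilon\theta$. Require that eventually $e_1\le\varepsilon$ and always $e_2\le\theta$. This is sound and retains $(2\varepsilon-\varepsilon^2)\theta^2$, which exceeds $\kappa$ whenever $\theta>1/2$ and $\varepsilon$ is small.

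**Example 2.** Let $m=2$, with the uniform measure on $[-1,1]$ and the predicate $|e_1+e_2|\le2p$, where $1/2<p<1$. Here $\kappa=p^2$, by the box calculation in the proof of Theorem 2. Require each edge to satisfy $|e_k|\le p$ at more than half of the samples. Two majorities intersect, so this is sound. By the law of large numbers, $J\to1$ as $T\to\infty$.

Assumption 1 is in force from now on. Our proofs remove one sample at a time. For a sample $t$, let $\mathcal A_k[x]$ be the section of $\mathcal A_k$ at $e_k(t)=x$, and let $f_{k,t}(x)$ be its measure. Thus $\int f_{k,t}\,dP_{k,t}=a_k$. Fubini's theorem gives the next fact.

**Fact 2.** If the decomposition is sound, then for a.e. $(x_1,\dots,x_m)\notin\mathcal R_t$ the sections $\mathcal A_k[x_k]$ form a sound decomposition on the other $T-1$ samples. For $T=1$, this means that some section is empty.

**Definition 2.** A sample $t$ is *flat* if $f_{k,t}=a_k$ a.e. for every $k$.

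## IV. Decompositions over Three or More Edges

Let $m\ge3$. We show that a decomposition with retention at least $\kappa$ must depend strongly on every sample that is not flat, and that it cannot afford two such samples.

Both lemmas below concern a sound decomposition with $T\ge2$, $J>0$ and $J\ge\kappa$. They use the induction hypothesis that sound decompositions on any $T-1$ of the samples retain at most $\kappa$.

Suppose that $\max_ku_k>1/2$ or $\prod_ku_k>\kappa$. The sets $\{f_{k,t}\ge f^*_{k,t}(u_k)\}$ have measures at least $u_k$, so they do not form a box of $\mathcal R_t$. Fact 2 and the induction hypothesis therefore give

$$\prod_kf^*_{k,t}(u_k)\le\kappa\qquad\text{if }\max_ku_k>\tfrac12\text{ or }\prod_ku_k>\kappa.\tag{2}$$

Using right limits, define
$$M_{k,t}=f^*_{k,t}(0^+),\qquad r_{k,t}=\frac{M_{k,t}}{a_k}\ge1,\qquad\beta_{k,t}=\frac{f^*_{k,t}(\tfrac12^+)}{a_k}.$$

**Lemma 1.** If $t$ is not flat, then $r_{k,t}>3/2$ and $\beta_{k,t}<4/9$ for every $k$.

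*Proof.* In (2), let $u_k\downarrow1/2$ and $u_l\downarrow0$ for $l\ne k$. Since $\kappa\le J$, we obtain

$$\beta_{k,t}\prod_{l\ne k}r_{l,t}\le1.\tag{3}$$

Splitting $a_k=\int_0^1f^*_{k,t}$ at $1/2$ gives $\beta_{k,t}\ge2-r_{k,t}$. Choose $k$ minimizing $r=r_{k,t}$, and suppose that $r\le3/2$. As $m\ge3$,
$$1\ge(2-r)\prod_{l\ne k}r_{l,t}\ge(2-r)r^2=1+(r-1)(1+r-r^2).$$
The factor $1+r-r^2$ is positive, so $r=1$. The first inequality then forces every $r_{l,t}$ to equal $1$, which makes $t$ flat. Hence all $r_{k,t}>3/2$, and (3) gives $\beta_{k,t}<4/9$. ∎

**Lemma 2.** At most one sample is not flat.

*Proof.* Suppose that $s\ne t$ are not flat, and label them so that

$$\prod_k(1-\beta_{k,t})\le\prod_k(1-\beta_{k,s}).\tag{4}$$

Set
$$d_k=\sup\{u\in(0,\tfrac12]:f^*_{k,t}(u)\ge u\},$$
$$N_k=\min\{M_{k,t},\tfrac12\},\qquad w_k=N_k+\tfrac12-d_k.$$
Since $M_{k,t}>0$, we have $d_k>0$. Left-continuity gives $f^*_{k,t}(d_k)\ge d_k$, so $d_k\le N_k$ and $0<w_k<1$. It also follows that

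$$\prod_kd_k\le\kappa\le J,\tag{5}$$

because otherwise $u_k=d_k$ would violate (2).

By monotonicity, $f^*_{k,t}\le d_k$ on $(d_k,1/2]$. Writing $I_k=\int_0^{d_k}f^*_{k,t}$, we get

$$a_k\left(1-\tfrac12\beta_{k,t}\right)\le I_k+d_k\left(\tfrac12-d_k\right).\tag{6}$$

Clearly $I_k\le d_kM_{k,t}$. The sample $s$ provides a second bound. Choose $L\subseteq\Omega_{k,t}$ of measure $d_k$ with $\int_Lf_{k,t}=I_k$. Choose $H\subseteq\Omega_{k,s}$ of measure $1/2$ with $\int_Hf_{k,s}=\int_0^{1/2}f^*_{k,s}$. Then
$$I_k\le P_k\{e_k(t)\in L,\ e_k(s)\in H\}+P_k\big(\mathcal A_k\cap\{e_k(s)\notin H\}\big)\le\tfrac12d_k+\tfrac12a_k\beta_{k,s}.$$
Together, the two bounds give $I_k\le d_kN_k+\frac12a_k\beta_{k,s}$. Substituting in (6) and using the arithmetic–geometric mean inequality yields

$$a_k\sqrt{(1-\beta_{k,t})(1-\beta_{k,s})}\le a_k\Big(1-\frac{\beta_{k,t}+\beta_{k,s}}2\Big)\le d_kw_k.\tag{7}$$

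Multiplying (7) over $k$ and using (4) and (5), we find

$$\prod_k(1-\beta_{k,t})\le\prod_kw_k.\tag{8}$$

We now prove the strict reverse inequality. Insert $I_k\le d_kM_{k,t}$ and $\beta_{k,t}<4/9$ in (6), and divide by $M_{k,t}\ge N_k$. This gives

$$\frac7{9\,r_{k,t}}\le\frac{d_kw_k}{N_k}\le2w_k(1-w_k),\tag{9}$$

where the last step uses
$$2(1-w_k)-d_k/N_k=(1-2N_k)(1-d_k/N_k)\ge0.$$
Read indices modulo $m$ and put $z_k=\sqrt{w_{k+1}w_{k+2}}<1$. Note that $(1-w_{k+1})(1-w_{k+2})\le(1-z_k)^2$ and $z_k^2(1-z_k)\le4/27$. By (3) and (9),
$$\beta_{k,t}\le\frac1{r_{k+1,t}\,r_{k+2,t}}\le\frac{324}{49}z_k^2(1-z_k)^2\le\frac{48}{49}(1-z_k)<1-z_k.$$
Thus $\prod_k(1-\beta_{k,t})>\prod_kz_k=\prod_kw_k$, contradicting (8). ∎

**Proposition 2.** Let $m\ge3$ and let Assumption 1 hold. Every sound decomposition has $J\le\kappa$. If $J=\kappa>0$ and $T\ge2$, then some sample is flat.

*Proof.* We use induction on $T$. For $T=1$, a sound decomposition is a box. Let $T\ge2$, $J>0$ and $J\ge\kappa$. Lemma 2 provides a flat sample $t$. The complement of $\mathcal R_t$ has positive measure, and a.e. on it we have $J=\prod_kf_{k,t}(x_k)\le\kappa$, by Fact 2 and the induction hypothesis. ∎

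## V. Decompositions over Two Edges

The proof of Lemma 1 needs a third edge. For $m=2$ we instead strengthen the induction hypothesis. Fix $c$ with $0<c<1/4$ and $\kappa\le c$, and let
$$\sigma=2c,\qquad\omega=\tfrac12-\sigma,\qquad\rho=c/\omega,$$
$$\mathcal K=\{(x,y)\in[0,1]^2:\ xy\le c,\ (x+\rho)(y+\rho)\le\rho(1+\rho)\}.$$

The second inequality bounds the product of the odds of $x$ and $y$. Dimension-free bounds of this type appear in isoperimetry for uniform enlargement [11]. The idea of combining one with the product bound appears in Wu and Feng [7], where $f_{k,t}$ takes only two values. We must allow arbitrary functions, and we reduce these to functions with three values.

Put $\Lambda(x)=\rho(1-x)/(x+\rho)$. Its graph is the equality curve of the second inequality, and

$$x\Lambda(x)-c=\frac{\rho\,(x-\sigma)(\frac12-x)}{x+\rho}.\tag{10}$$

Hence $\mathcal K=\{y\le\Gamma(x)\}$, where $\Gamma(x)=c/x$ on $[\sigma,1/2]$ and $\Gamma=\Lambda$ elsewhere. The map $\Gamma$ is a decreasing, piecewise smooth involution of $[0,1]$.

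**Lemma 3.** Let $1\ge x_1\ge x_2\ge x_3\ge0$ and $y_j=\Gamma(x_j)$. Then $(X,Y)\in\mathcal K$, where
$$X=\sigma x_1+\omega x_2+\tfrac12x_3,\qquad Y=\tfrac12y_1+\omega y_2+\sigma y_3.$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $f:\Omega_{1,t}\to[0,1]$ and $g:\Omega_{2,t}\to[0,1]$ satisfy $(f(x),g(y))\in\mathcal K$ for a.e. $(x,y)\notin\mathcal R_t$. Then $(\int f,\int g)\in\mathcal K$. If moreover $\theta<1/2$ and $\int f\int g=c$, then either both functions are constant a.e., or both take values in $\{0,1\}$ a.e.

*Proof.* Let $x_1=\operatorname{ess\,sup}f$ and $x_3=\Gamma(\operatorname{ess\,sup}g)$. If $x_1\le x_3$, then $f\le x_1$ and $g\le\Gamma(x_1)$ a.e. The first claim follows, and $\int f\int g=c$ forces both functions to be constant. So assume $x_3<x_1$.

*Step 1: level sets.* Define
$$h(v)=P_{1,t}(f>v),\qquad\ell(v)=P_{2,t}(g>\Gamma(v)).$$
Then $\int f=\int_0^1h$ and $\int g=\int_0^1\ell\,|\Gamma'|$. The function $h$ vanishes above $x_1$, and $\ell$ vanishes below $x_3$.

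If $f(x)>v$ and $g(y)>\Gamma(v)$, then $(f(x),g(y))\notin\mathcal K$. The two level sets therefore form a box of $\mathcal R_t$. For $v\in(x_3,x_1)$ both have positive measure, so $h,\ell\le\theta$ and $h\ell\le c$. On this interval put $\tilde h=\max\{h,\sigma\}$. Then $\sigma\le\tilde h\le1/2$ and $\ell\le c/\tilde h$. Consequently,

$$\int f\le X(\tilde h),\qquad\int g\le Y(\tilde h),\tag{11}$$

where
$$X(q)=x_3+\int_{x_3}^{x_1}q,\qquad Y(q)=\Gamma(x_1)+\int_{x_3}^{x_1}\frac cq\,|\Gamma'|.$$

*Step 2: reduction to three values.* We claim that $(X(q),Y(q))\in\mathcal K$ for every nonincreasing $q:(x_3,x_1)\to[\sigma,1/2]$.

For $z\in[x_3,x_1]$, let $q_z$ equal $1/2$ below $z$ and $\sigma$ above $z$. Integration shows that $(X(q_z),Y(q_z))$ is the point of Lemma 3 with $x_2=z$, so it lies in $\mathcal K$.

Since $q$ is monotone, $\log q=\int\log q_z\,d\nu(z)$ a.e. for some probability measure $\nu$ on $[x_3,x_1]$. Hölder's inequality, applied to each of the two factors, gives for every $\tau\ge0$

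$$\log\big[(X(q)+\tau)(Y(q)+\tau)\big]\le\int\log\big[(X(q_z)+\tau)(Y(q_z)+\tau)\big]\,d\nu(z).\tag{12}$$

The choices $\tau=0$ and $\tau=\rho$ prove the claim. With (11), this gives $(\int f,\int g)\in\mathcal K$.

*Step 3: equality.* Let $\theta<1/2$ and $\int f\int g=c$. Both inequalities in (11) are then equalities, so $h=\tilde h$ and $\ell=c/h$ a.e. on $(x_3,x_1)$. Hence $\sigma<c/\theta\le h\le\theta<1/2$ there, and Step 2 applies to $e^\delta h$ for all small $|\delta|$.

It follows that
$$X(e^\delta h)\,Y(e^\delta h)=(x_3+Ue^\delta)(\Gamma(x_1)+Ve^{-\delta}),$$
where $U,V>0$ are constants, has a local maximum at $\delta=0$. This function is strictly convex unless $x_3=\Gamma(x_1)=0$. Thus $x_3=0$ and $x_1=1$.

The second inequality defining $\mathcal K$ gives $z+\Gamma(z)\le1-z\Gamma(z)/\rho$. So, for $0<z<1$,
$$X(q_z)Y(q_z)=(\sigma+\omega z)(\sigma+\omega\Gamma(z))\le c-\omega^2z\Gamma(z)<c.$$
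By (12) with $q=h$ and $\tau=0$, the measure $\nu$ is concentrated on $\{0,1\}$. Hence $h$ and $\ell$ are a.e. constant on $(0,1)$, which means that $f$ and $g$ take values in $\{0,1\}$ a.e. ∎

**Proposition 3.** Let $m=2$ and let Assumption 1 hold. Every sound decomposition has $J\le\kappa$. If $\theta<1/2$ and $J=\kappa>0$, then the decomposition is synchronized or has a flat sample.

*Proof.* Suppose first that $\kappa<1/4$. We show by induction on $T$ that $(a_1,a_2)\in\mathcal K$. With no samples, the possible pairs are $(0,0)$, $(0,1)$ and $(1,0)$, all in $\mathcal K$. Fact 2 and Lemma 4, applied to $f_{1,t}$ and $f_{2,t}$, give the induction step. Thus $J\le c$, and we let $c\downarrow\kappa$.

For the equality statement, take $c=\kappa\le\theta^2<1/4$ in Lemma 4. Either $t$ is flat, or both $f_{k,t}$ are indicator functions. In the latter case, $\mathcal A_k=\{f_{k,t}(e_k(t))=1\}$ up to null sets. The two sets $\{f_{k,t}=1\}$ form a box because $(1,1)\notin\mathcal K$.

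If $\kappa=1/4$, we prove $a_1+a_2\le1$ by the same induction. By the induction hypothesis, $\{f_{1,t}>v\}$ and $\{f_{2,t}>1-v\}$ form a box. By Fact 1, their measures sum to at most $1$. Integration over $v\in(0,1)$ gives $a_1+a_2\le1$, and hence $J\le1/4$. ∎

## VI. Optimal Decompositions

### A. Arbitrary predicates

To describe the optimal decompositions, it remains to remove flat samples.

**Lemma 5.** Let Assumption 1 hold with $\theta<1/2$, and let $T\ge2$. If a sound decomposition has $J=\kappa>0$ and $t$ is flat, then, up to null sets, no $\mathcal A_k$ depends on sample $t$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Consider the sampled task (1) with $m\ge2$ and $T\ge1$, under the product measure of Section II and Assumption 1. Then the supremum of $J$ over all sound decompositions is $\kappa=\max_t\kappa_t$, the same as over synchronized ones. If $\theta<1/2$ and $\kappa>0$, every sound decomposition with $J=\kappa$ is synchronized.

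*Proof.* The first claim follows from Propositions 2 and 3. For the second we use induction on $T$, the case $T=1$ being immediate. If $T\ge2$, the same propositions show that the decomposition is synchronized or has a flat sample. By Lemma 5 and Fact 2, deleting a flat sample leaves a sound decomposition on $T-1$ samples with retention $\kappa$. By the first claim it is optimal for these samples, so it is synchronized by induction. ∎

Example 1 shows that $1/2$ is the largest constant for which the first claim holds for all $m$. The second claim needs the strict inequality: for $\mathcal R_t=[0,1/2]^2\subset[0,1]^2$ and $T=3$, the majority decomposition also retains $1/4$.

**Remark 1.** Take $m=2$ and $\mathcal R_t=[0,p_t]\times[0,q_t]\subset[0,1]^2$ with $p_t,q_t\le1/2$. Theorem 1 then bounds the product of the biased measures of two cross-intersecting families by $\max_tp_tq_t$. This is the inequality of [7, Thm. 1.3].

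### B. Pairwise tasks over a communication path

Let every $\Omega_{k,t}$ be a convex body $\mathcal D\subset\mathbb R^n$ with normalized volume, for instance the ball of communication radius $r_c$. The relative state of the two ends of a path is the sum of its edge states. A pairwise task with truth set $\mathcal B$ therefore corresponds to

$$\mathcal R_t=\{(x_1,\dots,x_m)\in\mathcal D^m:\ x_1+\dots+x_m\in\mathcal B\}.\tag{13}$$

**Theorem 2.** Let $m\ge2$, and let $\mathcal B$ be a convex body with $\operatorname{vol}\mathcal B\le\frac12\operatorname{vol}\mathcal D$. For every $T$, each sound decomposition of the sampled task (1), (13) satisfies
$$J\le J^\star:=\left(\frac{\operatorname{vol}\mathcal B}{m^n\operatorname{vol}\mathcal D}\right)^m.$$
The bound is attained if $\mathcal B\subseteq m\mathcal D$. If $\operatorname{vol}\mathcal B<\frac12\operatorname{vol}\mathcal D$, the sound decompositions with $J=J^\star$ are, up to null sets, exactly those of the form

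$$\mathcal A_k=\Big\{e_k(\bar t)\in c_k+\tfrac1m\mathcal B\Big\},\qquad\sum_kc_k=0,\qquad c_k+\tfrac1m\mathcal B\subseteq\mathcal D.\tag{14}$$

*Proof.* Every one-edge section of (13) lies in a translate of $\mathcal B$. Thus Assumption 1 holds with $\theta=\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal D$.

Consider a box $\prod_k\mathcal E_k$ of positive measure, and let $\mathcal S_k\subseteq\mathcal D$ be the support of Lebesgue measure restricted to $\mathcal E_k$. This compact set contains almost all of $\mathcal E_k$. Moreover, $\bigoplus_k\mathcal S_k\subseteq\mathcal B$. Otherwise, since $\mathcal B$ is closed, a part of the box of positive measure would lie outside $\mathcal R_t$. Proposition 1 now gives

$$\sum_k(\operatorname{vol}\mathcal S_k)^{1/n}\le(\operatorname{vol}\mathcal B)^{1/n}.\tag{15}$$

The arithmetic–geometric mean inequality yields $\kappa\le J^\star$, and Theorem 1 gives the bound. Every decomposition (14) is sound by convexity of $\mathcal B$ and retains $J^\star$. If $\mathcal B\subseteq m\mathcal D$, the choice $c_k=0$ is admissible.

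Now let $\theta<1/2$ and $J=J^\star$. By Theorem 1 the decomposition is synchronized. Its box gives equality in (15), with $\operatorname{vol}\mathcal E_k=\operatorname{vol}\mathcal S_k=m^{-n}\operatorname{vol}\mathcal B$. By the equality case of Proposition 1, $\mathcal S_k$ and $\bigoplus_{l\ne k}\mathcal S_l$ are homothetic convex bodies. Their sum lies in $\mathcal B$ and has the same volume, so it equals $\mathcal B$. Hence $\mathcal S_k=c_k+\frac1m\mathcal B$ with $\sum_kc_k=0$. ∎

For a polytope $\mathcal B$, (14) is the construction of [1, Lemma 1] with all scale factors $\alpha_k=1/m$. The objective used in [1] is the accuracy $\sum_k\alpha_k$, which does not distinguish between splits with sum one. A split whose sets lie in $\mathcal D$ retains

$$J^\star\prod_k(m\alpha_k)^n.\tag{16}$$

Thus, for one task with $\mathcal B\subseteq m\mathcal D$ and $\operatorname{vol}\mathcal B\le\frac12\operatorname{vol}\mathcal D$, the concave and edge-separable objective $\sum_k\log\alpha_k$ selects a decomposition that is optimal among all sound ones.

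**Remark 2.** Theorem 1 also covers a formation task $F_{[a,b]}\bigwedge_{(i,j)}(e_{ij}\in\mathcal B_{ij})$ whose paths use $m\ge2$ edges of a communication tree, provided that each $\operatorname{vol}\mathcal B_{ij}\le\frac12\operatorname{vol}\mathcal D$. Indeed, each one-edge section lies in a translate of some $\pm\mathcal B_{ij}$.

**Remark 3.** Suppose that $n\ge2$ and that $\mathcal B$ lies in the interior of $m\mathcal D$. Then Theorem 2 also applies to the continuous-time task, if the edge tasks read only finitely many samples of the window and must imply the task for all continuous signals in $\mathcal D^m$.

To see this, note that the complement of (13) is path-connected. One can move all edge states linearly to their mean, and then move their sum radially away from a point of $\mathcal B$ to the connected boundary of $m\mathcal D$. A sequence that violates the predicate at every sample therefore extends to a continuous signal that violates it at all times.

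## VII. Case Study

We evaluate these formulas for the task $\phi_{1,8}$ of the exploration mission in [1], taken in isolation. Its operator is $F_{[10,15]}$, and its truth set is a regular hexagon with apothem $0.4$ km, centred at $(10,4)$. The path $[1,6,7,8]$ has $m=3$ edges, and $r_c=8.5$ km.

Here $\mathcal B\subset3\mathcal D$ and $\theta\approx0.554/227\approx0.0024$, far below $1/2$. Theorem 2 gives $J^\star\approx2.0\times10^{-11}$ for every number of samples. In contrast, the fraction of signals satisfying the undecomposed task tends to $1$ as $T\to\infty$. The gap is therefore a cost of separating the edges, and no richer logic for the edge tasks can reduce it.

The choice of scales does matter. The split $(0.8,0.1,0.1)$ has accuracy one, but by (16) it retains less than $5\%$ of $J^\star$.

## VIII. Conclusions

For a sampled eventually task under a product measure, we showed that synchronization is optimal among all decompositions into edge tasks whenever the one-edge sections of the truth set have measure at most one half. For convex pairwise tasks that are within reach and strictly below this threshold in volume, the optimal decompositions are exactly those of [1] with equal scales. The results do not cover measures that couple different samples, such as those induced by speed limits, or several tasks competing for the same edges and samples. These cases, and the best threshold for each fixed $m\ge3$, remain open.

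## References

[1] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "A communication consistent approach to signal temporal logic task decomposition in multi-agent systems," arXiv:2410.12563, 2024.

[2] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004.

[3] M. Charitidou and D. V. Dimarogonas, "Signal temporal logic task decomposition via convex optimization," *IEEE Control Systems Letters*, vol. 6, 2022.

[4] G. Marchesini, S. Liu, L. Lindemann, and D. V. Dimarogonas, "Communication-constrained STL task decomposition through convex optimization," arXiv:2402.17585, 2024.

[5] K. Kanno, K. Hoshino, and T. Hatanaka, "Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions," arXiv:2609.23579, 2026.

[6] S. Suda, H. Tanaka, and N. Tokushige, "A semidefinite programming approach to a cross-intersection problem with measures," *Mathematical Programming*, vol. 166, pp. 113–130, 2017.

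[7] Y. Wu and L. Feng, "Rigidity and stability for biased cross-intersecting families," arXiv:2607.26871, 2026.

[8] F. Chang, H. Liu, and M. Liu, "Upper-shadow comparisons on the slice and the Frankl–Tokushige product conjectures," arXiv:2607.21589, 2026.

[9] J. Pach and G. Tardos, "Cross-intersecting families of vectors," *Graphs and Combinatorics*, vol. 31, 2015.

[10] Á. Tóth, "Answer to a question of Alon and Lubetzky about the ultimate categorical independence ratio," arXiv:1112.6172, 2011.

[11] S. G. Bobkov, "Isoperimetric problem for uniform enlargement," *Studia Mathematica*, vol. 123, 1997.

[12] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the American Mathematical Society*, vol. 39, pp. 355–405, 2002.

## Appendix

### A. Proof of Lemma 3

We repeatedly use the fact that a sum of monomials with nonnegative coefficients is convex in the logarithms of its variables.

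*The second inequality of $\mathcal K$.* Replace each $y_j$ by $\Lambda(x_j)$, which does not decrease $Y$, and put $\xi_j=x_j+\rho$. Since $\sigma+\omega+\frac12=1$,
$$\frac{(X+\rho)(Y+\rho)}{\rho(1+\rho)}=\Big(\sigma\xi_1+\omega\xi_2+\frac{\xi_3}2\Big)\Big(\frac1{2\xi_1}+\frac\omega{\xi_2}+\frac\sigma{\xi_3}\Big).$$
In logarithmic coordinates, the region $\rho\le\xi_3\le\xi_2\le\xi_1\le1+\rho$ is a simplex, so the maximum is attained at a vertex. The vertices correspond to
$$(x_1,x_2,x_3)=(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,1,1).$$
They give $(X,Y)=(0,1)$, $(\sigma,\frac12)$, $(\frac12,\sigma)$ and $(1,0)$. All four points lie on the graph of $\Lambda$. Hence $Y\le\Lambda(X)$ for every admissible triple.

*The inequality $XY\le c$.* Vary those $x_j$ that lie in $(\sigma,1/2)$ over $[\sigma,1/2]$, preserving their order and keeping $y_j=c/x_j$. The product $XY$ is convex in their logarithms. We may therefore assume that no $x_j$ lies in $(\sigma,1/2)$, so that $y_j=\Lambda(x_j)$ for all $j$.

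If $X\notin(\sigma,1/2)$, the first part and (10) give $XY\le X\Lambda(X)\le c$. Otherwise, $x_3\le X\le x_1$ forces $x_1\ge1/2$ and $x_3\le\sigma$, and the latter gives $y_3\ge1/2$. Using $\omega\rho=\sigma/2$, write
$$X=\omega\xi_2+\Big[\sigma\big(x_1-\tfrac12\big)+\tfrac12x_3\Big],\qquad Y=\frac{\omega\rho(1+\rho)}{\xi_2}+\Big[\sigma\big(y_3-\tfrac12\big)+\tfrac12y_1\Big].$$
Both brackets are nonnegative. Thus $XY$ is convex in $\log\xi_2$ as $(x_2,y_2)$ moves along the graph of $\Lambda$, and it suffices to consider $x_2\in\{x_1,x_3\}$. The symmetry $(x_j,y_j)\mapsto(y_{4-j},x_{4-j})$ exchanges these two cases, so let $x_2=x_3$.

The remaining two-point inequality is a special case of [7, Lemma 2.8], and we verify it directly. With $\lambda=\sigma/(1-\sigma)\in(0,1)$,
$$XY=c\,(x_1+x_3/\lambda)(y_1+y_3).$$
The graph of $\Lambda$ is the curve $xy=\lambda(1-x)(1-y)$. Since $x_1,y_3\ge1/2$, there are $u,v\in[0,1]$ with
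$$x_1=\frac1{1+u},\quad y_1=\frac{\lambda u}{1+\lambda u},\quad y_3=\frac1{1+v},\quad x_3=\frac{\lambda v}{1+\lambda v}.$$
Expanding gives
$$1-\frac{XY}c=\frac{\lambda(u-v)^2+(1-\lambda)u\big[(1-\lambda uv^2)+\lambda v(1-u)\big]}{(1+u)(1+\lambda u)(1+v)(1+\lambda v)}\ge0.\qquad∎$$

### B. Proof of Lemma 5

Fix $k$, and let $x_{-k}$ denote the states of the other edges at sample $t$. Consider triples $(x,x',x_{-k})$ such that both $(x,x_{-k})$ and $(x',x_{-k})$ lie outside $\mathcal R_t$. By Fact 2, for almost every such triple, the set $\mathcal A_k[x]\cup\mathcal A_k[x']$ and the sets $\mathcal A_l[x_l]$, $l\ne k$, form a sound decomposition on the remaining samples.

By Propositions 2 and 3, its retention is at most $\kappa=\prod_la_l$. Since $t$ is flat, the union has measure at most $a_k$, while each of its two parts has measure $a_k$. Hence $\mathcal A_k[x]$ and $\mathcal A_k[x']$ agree up to a null set.

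We identify sections that agree up to null sets. For a.e. $x_{-k}$, the section $\mathcal A_k[x]$ is then the same for almost all $x$ with $(x,x_{-k})\notin\mathcal R_t$. These $x$ form a set of measure at least $1-\theta>1/2$, and any two such sets overlap in positive measure. So there is one set $\mathcal S$ with $\mathcal A_k[x]=\mathcal S$ for a.e. $(x,x_{-k})\notin\mathcal R_t$.

Finally, Assumption 1 applied to another edge shows that, for each $x$, the set of $x_{-k}$ with $(x,x_{-k})\notin\mathcal R_t$ has positive measure. By Fubini's theorem, $\mathcal A_k[x]=\mathcal S$ for a.e. $x$. ∎
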